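# The Limits of Local Queries for Reliably Learning Linear Classifiers

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learner that may never err can label only the points whose labels follow from the answers it has received. Hopkins, Kane, and Lovett measured this ability by the *average inference dimension*: the probability that none of $n$ random points can be inferred from the others. For linear separators with comparison queries they bounded it by $2^{-\Omega(n^2)}$, and asked whether simple queries on $t$ points can reach roughly $2^{-n^t}$. We show that for every $t\ge3$, no finite set of queries defined by polynomial inequalities does. In any fixed dimension $d\ge 3$, under any distribution with a density, the probability is at least $2^{-n^{t-1+o(1)}}$. This is tight for $t=3,4$. Every polynomial exponent is nevertheless attainable, and is governed by degree: the best queries of degree $s$ give $2^{-\tilde\Theta(n^{s+1})}$. We also give a three-point query whose exponent is determined, up to a logarithm, by Roth's problem on arithmetic progressions, and a non-algebraic two-point query for which the probability is doubly exponentially small.

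## 1 Introduction

Labels alone say little about a linear separator $\operatorname{sgn}h(x)$. If a set of positive points is in convex position, none of their labels follows from the rest. Kane, Lovett, Moran, and Zhang (KLMZ) [10] showed that the picture changes when the learner may also compare $h(x)$ with $h(x')$. Among enough points of good margin, some label can then be inferred. Without a margin this fails already in $\mathbb R^3$.

Hopkins, Kane, and Lovett (HKL) [6] proved that such failures are very rare. Under weak distributional assumptions, $n$ random points allow no inference with probability at most $2^{-\Omega_d(n^2)}$. This estimate drives their results on reliable learning and point location, and was later used for learning with noise [7].

Labels, which involve one point, give an exponent of about $n$. Comparisons involve two and give $n^2$. HKL therefore asked whether simple relative queries on $t$ points give an exponent of about $n^t$ [6, Section 6.1]. They noted that this would reduce the overhead of reliable learning from $\log(1/\varepsilon)$ to $\log^{1/(t-1)}(1/\varepsilon)$. For $t=3$ they proposed asking which of two points is closer to a third.

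We answer the question for *algebraic* queries, those defined by polynomial inequalities in the values of $h$. The proposed query is no better than a comparison, and the exponent $n^t$ is out of reach for every $t\ge3$. On the other hand, the bound of HKL can be improved to any polynomial exponent, and we determine how far queries of each degree can take it.

### 1.1 Background and Related Work

#### 1.1.1 RPU-learning

In the Reliable and Probably Useful (RPU) model of Rivest and Sloan [13], the learner's classifier may abstain but may never be wrong. With probability $1-\delta$, it must abstain on at most an $\varepsilon$ fraction of the distribution. We consider passive learners, which receive a sample together with the answers to all queries on it, and write $n(\varepsilon,\delta)$ for the sample complexity. In fixed dimension, HKL obtain $n(\varepsilon,1/2)=O(\log(1/\varepsilon)/\varepsilon)$ with comparisons.

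#### 1.1.2 Enriched Queries

KLMZ introduced $t$-local queries. For comparisons, they bounded the inference dimension by $O(d\log d\log(1/\eta))$ when $\min|h|/\max|h|\ge\eta$. Assumptions on the points can be dropped if the learner may choose from an infinite family of queries, such as generalized comparisons [9] or membership queries [8]. Our concern is a fixed finite family. For such families we know of no earlier improvement to the exponent $n^2$.

#### 1.1.3 Sets of Integers Without Short Relations

Our lower bounds need dense sets of integers that satisfy no short linear relation. The classical examples are due to Behrend [2] and to Bose and Chowla [3]. Ruzsa [14] treated equations in four variables by combining Behrend's construction with a parabola, and adaptations to several equations at once are reported in [4]. Yekhanin and Dumer [16] analyzed the corresponding moment equations in more variables to build codes of fixed distance. Yekhanin [15] recently used moment configurations to build nonlinear codes. Our Lemma 4.1 belongs to this line of work. We prove it in the form we need and claim no priority for it.

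### 1.2 Our Results

#### 1.2.1 Notation

Logarithms are base two, $[N]=\{1,\dots,N\}$, and signs lie in $\{-1,0,1\}$. Let $H_d$ be the class of functions $h=\langle v,\cdot\rangle+b$ on $\mathbb R^d$ with $\|v\|=1$.

**Definition 1.1 (Queries).** A *$t$-local query* is a Borel map $q$ from $\mathbb R^t$ to a finite set. On points $x_1,\dots,x_t$, possibly repeated, its answer is $q(h(x_1),\dots,h(x_t))$. It is *relative* if $q(\lambda y)=q(y)$ for all $\lambda>0$. It is *algebraic of degree $s$* if it is determined by the signs of finitely many real polynomials of degree at most $s$. A *query set* is a finite set of queries that contains the label query $\operatorname{sgn}y_1$.

HKL leave the word "simple" informal, and we read it as "algebraic." Our lower bounds do not require relative queries. All our upper bounds use relative queries.

Fix a query set $Q$, a target $h$, and a sample $S$. A *witness* for $x\in S$ is some $h'\in H_d$ that answers every query on $S\setminus\{x\}$ as $h$ does, but labels $x$ differently. Thus $x$ is inferred from the other points exactly when it has no witness. We call $S$ *independent under $h$* if all its points have witnesses.

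**Definition 1.2 (Average Inference Dimension [6]).**
$$g_{D,Q}(n)=\sup_{h\in H_d}\ \Pr_{S\sim D^n}[S\text{ is independent under }h].$$

We call $D$ *regular* if it meets the assumptions of HKL. That is, after an invertible affine change of coordinates, for all $\alpha>0$ and $h\in H_d$,
$$\Pr[\|x\|>d\alpha]\le c_1/\alpha,\qquad \Pr[|h(x)|\le\alpha]\le c_2\alpha .$$
We put $\kappa=\sqrt{3d}\,(1+c_1+c_2)$. Full-dimensional log-concave distributions are regular [6] and have densities, so all our bounds on $g_{D,Q}$ apply to them.

Unless stated otherwise, $d$, $D$ and $Q$ are fixed, implied constants may depend on them, and $n$ is sufficiently large. A subscript lists the only parameters on which a constant depends.

#### 1.2.2 Bounded Degree

Degree limits the power of a query, however many points it involves.

**Theorem 1.3.** Let $d\ge3$, let $D$ have a density, and let $Q$ be algebraic of degree $s$. Then
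$$g_{D,Q}(n)\ge 2^{-O(n^{s+1}\log n)}.$$
If $s=1$, then $g_{D,Q}(n)\ge2^{-O(n^2)}$.

The query proposed by HKL, $\operatorname{sgn}(|y_1-y_2|-|y_1-y_3|)$, is determined by the signs of $y_3-y_2$ and $2y_1-y_2-y_3$. It has degree one, so it changes their exponent by at most a constant factor.

To match Theorem 1.3 we compare products. Let $\Pi_s$ consist of labels and the queries
$$\operatorname{sgn}\big(|y_1\cdots y_r|-c\,|y_{r+1}\cdots y_{2r}|\big),\qquad 1\le r\le s,\quad c\in\{1,2\}.$$
This set is relative and $2s$-local. It has degree $s$ because $|a|-c|b|$ has the sign of $(a-cb)(a+cb)$.

**Theorem 1.4.** Let $D$ be regular. For $n\ge C_s\,d^{(s+1)/2}\log^{1/s}(4\kappa)$,
$$g_{D,\Pi_s}(n)\le 2^{-\Omega_s\left(n^{s+1}/d^{s(s+1)/2}\right)}.$$
For $\varepsilon,\delta\le 1/2$, the sample complexity of RPU-learning with $\Pi_s$ is
$$n(\varepsilon,\delta)=O_s\!\left(\frac{d^{(s+1)/2}\log^{1/s}(\kappa/\varepsilon)\log(1/\delta)}{\varepsilon}\right).$$

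Under a margin assumption, the same hierarchy holds for the sample complexity itself, against all learners.

**Corollary 1.5.** Fix $d\ge3$, let $\varepsilon<1/2$, and let $\gamma$ be small. Suppose the learner is promised that $D$ lies in the unit ball and that $|h|\ge\gamma$ on its support. With $\Pi_s$ we have $n(\varepsilon,1/2)=O_{d,s}(\log^{1/s}(1/\gamma)/\varepsilon)$. With any query set $Q$ of degree $s$,
$$n(\varepsilon,1/2)=\Omega_Q\!\left(\frac1\varepsilon\left(\frac{\log(1/\gamma)}{\log\log(1/\gamma)}\right)^{1/s}\right).$$

#### 1.2.3 Bounded Locality

We now fix the number of points and allow any degree. This is the setting of HKL's question.

**Theorem 1.6.** Let $d,t\ge3$, let $D$ have a density, and let $Q$ be algebraic and $t$-local. Then
$$\log\frac1{g_{D,Q}(n)}\le n^{t-1}\,2^{O(\sqrt{\log n})}.$$

By Theorem 1.4, the best exponents for $t=3$ and $t=4$ are therefore $n^{2+o(1)}$ and $n^{3+o(1)}$.

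For $t=3$ the $o(1)$ is necessary. Let $G$ consist of $\Pi_1$ and the two queries $\operatorname{sgn}(|y_1y_3|-cy_2^2)$ with $c\in\{1/2,2\}$. These compare one distance with the geometric mean of two others. Let $N_3(n)$ be the least $N$ such that $[N]$ contains $n$ integers with no three-term arithmetic progression.

**Theorem 1.7.** Let $d\ge3$, and let $D$ be regular and have a density. Then
$$\Omega\big(nN_3(n)\big)\le\log\frac1{g_{D,G}(n)}\le O\big(nN_3(n)\log n\big).$$

The theorems of Kelley and Meka [11] and Behrend [2] give
$$n\,2^{\Omega((\log n)^{1/12})}\le N_3(n)\le n\,2^{O(\sqrt{\log n})};$$
see [12] for a better lower bound. So a third point does help, by a factor that exceeds every power of $\log n$ but no positive power of $n$.

Finally, Theorem 1.6 fails if the queries are unrestricted.

**Theorem 1.8.** There is a relative $2$-local query set $Q$ such that, for every $d$ and every regular $D$,
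$$g_{D,Q}(n)\le2^{-2^{\Omega(n^{1/3})}}.$$

**Table 1.** The exponent $\log(1/g_{D,Q}(n))$ for a full-dimensional log-concave distribution in fixed dimension $d\ge3$.

| Queries | Attained by some $Q$ | Limit for every $Q$ |
|---|---|---|
| Degree $1$ | $\Omega(n^2)$ [6] | $O(n^2)$ |
| Degree $s$ | $\Omega(n^{s+1})$ | $O(n^{s+1}\log n)$ |
| Algebraic, $3$-local | $n^2\,2^{\Omega((\log n)^{1/12})}$ | $n^2\,2^{O(\sqrt{\log n})}$ |
| Algebraic, $4$-local | $\Omega(n^3)$ | $n^{3+o(1)}$ |
| Algebraic, $t$-local, $t\ge5$ | $\Omega(n^{\lfloor t/2\rfloor+1})$ | $n^{t-1+o(1)}$ |

### 1.3 Our Techniques

#### 1.3.1 Lower Bounds: Dominant Monomials

KLMZ defeat comparisons in $\mathbb R^3$ by placing points on a quadratic cone at geometrically spaced distances from the separator. We keep their cone, but use distances $M^{-z}$ with $z$ ranging over a set of $n$ integers in an interval of length $N$. If these integers satisfy no short relation, then each query polynomial has one dominant monomial, and every witness sees the same one. Such a configuration appears with probability at least $2^{-O(nN\log n)}$, so the problem becomes one of making $N$ small. A greedy choice gives $N=O(n^{t-1})$, which corresponds to the exponent in HKL's question. To rule that exponent out, we need sets denser than greedy ones.

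#### 1.3.2 Upper Bounds: Windows and Rank

If $n$ values span $L$ dyadic scales, their $\binom ns$ products span about $sL$ scales. When $n^s\gg L$, many products lie within a factor two of each other. The queries with $c=2$ force every witness to agree that those not involving its point are close. An independent sample then yields a large diagonally dominant matrix, whose rank is bounded in terms of $d$ and $s$. The argument uses only the values of the target, so it needs no net over hyperplanes.

## 2 Background: Independent Sets

Subsets of independent sets are independent, and an independent sample has no repeated point. The *spread* of $S$ under $h$ is $\log(\max_S|h|/\min_S|h|)$. Our first lemma turns bounds in terms of spread into distributional bounds. Part (b) is the symmetry argument of [10].

**Lemma 2.1.** Fix $Q$, $D$ and $h$. Suppose every independent set of spread at most $L$ has at most $k$ points. Let $I=[a,2^La]$ with $a>0$, and let $p=\Pr[|h(x)|\notin I]$.

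(a) A sample of size $n\ge2k$ is independent with probability at most $(4p)^{n/2}$.

(b) The expected mass not inferred from $m$ samples is at most $k/(m+1)+p$.

(c) If $D$ is regular, then $I$ can be chosen so that $p\le\kappa2^{-L/2}$.

*Proof.* (a) An independent sample has at least $n/2$ points with $|h(x)|\notin I$. Take a union bound over subsets.

(b) Draw $m+1$ points. Those not inferred from all the others form an independent set, so their expected number is at most $k+(m+1)p$. Each point is equally likely to be among them.

(c) The claim is unchanged by affine maps and by scaling $h$, so assume $D$ itself satisfies the two inequalities. Define $R>0$ by $2^L=3dR^2$. The claim is trivial unless $R\ge1$. Outside an event of probability $(c_1+c_2)/R$, we have $\|x\|\le dR$ and $|h(x)|>1/R$. If $|b|\le2dR$, then $|h(x)|\in[1/R,3dR]$. Otherwise $|h(x)|\in[|b|/2,3|b|/2]$. ∎

We also use a standard volume bound.

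**Lemma 2.2.** Suppose a $k$-dimensional subspace of $\mathbb R^m$ contains vectors $v_0,\dots,v_m$ with $v_i(i)\le0$ for $i\ge1$, and with all other entries in $[1/2,2]$. Then $m\le9^k$.

*Proof.* Replace each $v_i$, $i\ge1$, by a convex combination with $v_0$ so that $v_i(i)=0$. In the maximum norm, these vectors have length at most $2$ and mutual distances at least $1/2$. Within the subspace, the open balls of radius $1/4$ around them are disjoint and lie in a ball of radius $9/4$. ∎

## 3 Inference with Queries of Bounded Degree

### 3.1 Lower Bounds

Let $Q$ be algebraic. Let $\mathcal P$ be the finite set of nonzero polynomials obtained from its defining polynomials by identifying variables in all possible ways. Every answer is determined by the signs of members of $\mathcal P$ on tuples of distinct points.

A set $Z$ of integers *separates* $Q$ if the following holds for every $P\in\mathcal P$. Whenever distinct elements $z_1,z_2,\dots$ of $Z$ are assigned to the variables, distinct monomials $y^e$ of $P$ of equal total degree have distinct *weights* $\langle e,z\rangle$.

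**Proposition 3.1.** Let $d\ge3$, let $Q$ have degree $s$, and let $Z\subseteq[N]$ be a set of $n\ge2$ integers separating $Q$. There are balls $B_1,\dots,B_n$ of radius $\rho\ge n^{-O_Q(N)}$, all contained in the ball of radius $1/n$ about the origin, and $h_0,\dots,h_n\in H_d$, such that for every choice of $x_j\in B_j$:

1. $h_i(x_j)\ge\rho$ for $i\ne j$, and $h_j(x_j)\le-\rho$;
2. $h_i$ and $h_0$ give the same answer to every query on $\{x_j:j\ne i\}$.

If $s=1$ and $Z=[n]$, we may take $\rho\ge2^{-O_Q(n)}$.

*Proof.* Let $z_1<\dots<z_n$ be the elements of $Z+sN$. After this shift, all monomials of any $P\in\mathcal P$ have distinct weights. For monomials of equal degree this is the hypothesis. If their degrees satisfy $|e|>|e'|$, then
$$\langle e,z\rangle>(|e'|+1)sN\ge|e'|(s+1)N\ge\langle e',z\rangle .$$

Let $M\ge16$ be chosen below. Give $B_j$ center and radius
$$p_j=M^{-z_j}(1,j,j^2,0,\dots,0),\qquad \rho=\frac{M^{-z_n}}{16n^2}.$$
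Since $z_j>n$, the balls lie within distance $1/n$ of the origin. Following [10], define
$$f_0(u)=u_1,\qquad f_i(u)=(2i^2-1)u_1-4iu_2+2u_3\quad(1\le i\le n),$$
and let $h_i=f_i/\|f_i\|$. Note that $1\le\|f_i\|\le8n^2$.

Write $f_i(x_j)=M^{-z_j}w_{ij}$. By the choice of $\rho$, $w_{0j}$ is within $1/2$ of $1$, and for $i\ge1$, $w_{ij}$ is within $1/2$ of $2(i-j)^2-1$. Hence $w_{jj}\le-1/2$, and
$$\tfrac12(i-j)^2\le w_{ij}\le2(i-j)^2\qquad(i\ge1,\ i\ne j).\tag{1}$$
This proves the first claim. It also shows that for $i\neq j$, the value $h_i(x_j)$ is within a factor $W=16n^2$ of $M^{-z_j}$.

For $P\in\mathcal P$, divide the sum of the absolute values of its coefficients by the smallest nonzero one. Let $A$ be the largest such ratio, and put $M=2AW^{2s}$. Evaluate $P$ on the values of $h_i$ at distinct points other than $x_i$. Each monomial $y^e$ is positive and within a factor $W^s$ of $M^{-\langle e,z\rangle}$. The weights are distinct integers, so the term of least weight is at least twice as large in absolute value as all the others together. The sign of $P$ is the sign of that term's coefficient, which does not depend on $i$. This proves the second claim, with $\rho\ge n^{-O_Q(N)}$.

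If $s=1$ and $z_j=n+j$, take $M=32A$ instead. For $j<k$, both different from $i$, (1) and the bound on $w_{0j}$ give
$$\frac{h_i(x_k)}{h_i(x_j)}\le4(1+k-j)^2M^{j-k}\le\frac{16}M .$$
Also $h_i(x_j)\le 2n^2M^{-n-1}\le1/M$. So the constant term of $P$ dominates if it is nonzero, and otherwise the term of the point with least index does. ∎

A density need not be bounded below on any ball. We deal with this by translating the configuration at random.

**Corollary 3.2.** Let $d\ge3$ and let $D$ have a density. If some $2n$ integers in $[N]$ separate $Q$, then $g_{D,Q}(n)\ge2^{-O(nN\log n)}$. If $Q$ has degree one, then $g_{D,Q}(n)\ge2^{-O(n^2)}$.

*Proof.* Fix a set $E$ of finite positive volume on which the density is bounded below by a positive constant. Translation is continuous in $L^1$, so for large $n$,
$$\operatorname{vol}(E\cap(E-u))\ge\tfrac34\operatorname{vol}(E)\qquad\text{whenever }\|u\|\le1/n.$$

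Take the $2n$ balls of Proposition 3.1, and let $o$ be uniform in $E$. The expected fraction of $o+B_j$ that lies in $E$ is at least $3/4$ for each $j$. So for some $o$, at least $n$ of the translated balls have half their volume in $E$. Each of these has mass $\Omega(\rho^d)$.

A sample with one point in each of $n$ such balls is independent under $h_0(\cdot-o)$, with witnesses $h_j(\cdot-o)$. Hence $g_{D,Q}(n)\ge\Omega(\rho^d)^n$. For degree one, every set of integers separates $Q$, and we use $Z=[2n]$. ∎

Call $Z$ *$(t,s)$-free* if it admits no relation $\sum_{j=1}^ra_jz_j=0$ in which $2\le r\le t$, the $z_j\in Z$ are distinct, and the $a_j$ are nonzero integers with
$$\sum_ja_j=0,\qquad\sum_j|a_j|\le2s.\tag{2}$$
Such a set separates every $t$-local query set of degree $s$, since a tie between $y^e$ and $y^{e'}$ is a relation with coefficients $e-e'$.

*Proof of Theorem 1.3.* Corollary 3.2 covers $s=1$. For $s\ge2$ and any prime $p$, Bose and Chowla [3] give $p$ integers in $[p^s]$ whose $s$-element multisets have distinct sums. A relation satisfying (2) equates the sums of two different multisets of the same size, at most $s$. Padding both with copies of one element gives a contradiction. So the set is $(t,s)$-free for every $t$. Choose $p\in[2n,4n]$ and apply Corollary 3.2. ∎

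### 3.2 Upper Bounds

For a set $A$ of points, write $h(A)=\prod_{x\in A}h(x)$. Define
$$K_0=1,\qquad K_r=r\left(2\binom{d+r}r+1\right)K_{r-1}.$$
Thus $K_1=2d+3$ and $K_s=O_s(d^{s(s+1)/2})$.

**Lemma 3.3.** Let $S$ be independent for $\Pi_s$ under $h$, with $h\neq0$ on $S$. For $0\le r\le s$ and $a>0$, at most $K_r$ subsets $A\subseteq S$ of size $r$ satisfy $a\le|h(A)|<2a$.

*Proof.* The case $r=0$ is trivial. For $r\ge1$, we first bound the number of pairwise disjoint sets in the window $[a,2a)$. Suppose there are $2m$ of them, listed in nondecreasing order of $|h(\cdot)|$ as
$$A_1,B_1,A_2,B_2,\dots,A_m,B_m .$$
Let $h_i$ be a witness for some point of $A_i$, and put $F_i(A)=\operatorname{sgn}(h(A))\,h_i(A)$. The witness changes exactly one label, so $F_i(A_i)\le0$.

The other listed sets avoid that point, so $h_i$ and $h$ answer all queries about them alike. On these sets, $F_i$ is therefore positive and nondecreasing along the list, and its values lie in $[\mu_i,2\mu_i)$, where $\mu_i$ is the least of them.

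Consider the matrix $T_{ij}=F_i(B_j)-F_i(A_j)$. Its diagonal entries satisfy $T_{ii}\ge\mu_i$. The other entries of row $i$ are the lengths of non-overlapping closed subintervals of $[\mu_i,2\mu_i)$, so they are nonnegative and sum to less than $\mu_i$. Thus $T$ is strictly diagonally dominant and has rank $m$.

Column $j$ of $T$ lists the values of one form of degree $r$ in $d+1$ variables at the coefficient vectors of $h_1,\dots,h_m$. These $m$ forms must be linearly independent, so $m\le\binom{d+r}r$.

We finish as in the sunflower lemma [5]. A maximal disjoint family in the window covers at most $r(2\binom{d+r}r+1)$ points, and every set in the window contains one of them. Removing a fixed point $x$ from the sets that contain it gives sets of size $r-1$ in the window starting at $a/|h(x)|$. By induction there are at most $K_{r-1}$ of these. ∎

**Corollary 3.4.** For $L\ge1$, an independent set for $\Pi_s$ of spread at most $L$ has at most $C'_s\,d^{(s+1)/2}L^{1/s}$ points.

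*Proof.* The products over subsets of size $s$ lie in at most $sL+1$ windows. Hence $\binom{|S|}s\le(sL+1)K_s$. ∎

*Proof of Theorem 1.4.* Set $L=(n/2C'_s)^sd^{-s(s+1)/2}$, so that the bound of Corollary 3.4 equals $n/2$. The assumption on $n$ ensures that $L\ge4\log(4\kappa)$. Parts (a) and (c) of Lemma 2.1 give
$$g_{D,\Pi_s}(n)\le(4\kappa2^{-L/2})^{n/2}\le2^{-nL/8}.$$

For the sample complexity, use the learner that labels exactly the points it can infer. Set $L=2\log(4\kappa/\varepsilon)$, and let $k$ be the bound of Corollary 3.4. By parts (b) and (c), $\lceil4k/\varepsilon\rceil$ samples leave expected uninferred mass at most $\varepsilon/2$. This mass is then at most $\varepsilon$ with probability at least $1/2$. Further samples only enlarge the inferred region, so $\lceil\log(1/\delta)\rceil$ independent batches suffice. ∎

*Proof of Corollary 1.5.* The support has spread at most $\log(1+2/\gamma)$. The upper bound follows as above, with $p=0$ in Lemma 2.1.

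For the lower bound, apply Proposition 3.1 to $k$ elements of a Bose–Chowla set. This gives $\log(1/\rho)=O_Q(k^s\log k)$, so we can have $\rho\ge\gamma$ with
$$k=\Omega_Q\big((\log(1/\gamma)/\log\log(1/\gamma))^{1/s}\big).$$
Put mass $1-2\varepsilon$ on $p_1$ and mass $2\varepsilon/(k-1)$ on each other center. All of $h_0,\dots,h_k$ satisfy the promise.

Let the target be $h_0$. If $p_j$ is not drawn, then $h_j$ is consistent with every answer, so a reliable learner must abstain on $p_j$. Success therefore requires drawing at least $(k-1)/2$ of the light points. With $m$ samples, Markov's inequality bounds the probability of this by $4\varepsilon m/(k-1)$. Hence $m\ge(k-1)/(8\varepsilon)$. ∎

## 4 Inference with Queries of Bounded Locality

### 4.1 Lower Bounds

We need $(t,s)$-free sets for which the exponent does not depend on $s$.

**Lemma 4.1.** For $t\ge3$ and $s\ge1$, there is a $(t,s)$-free set of $n$ integers in $[N]$ with $N\le n^{t-2}2^{O_{t,s}(\sqrt{\log n})}$.

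*Proof.* Constants in this proof depend only on $t$ and $s$. We will encode points of the moment curve of degree $t-2$ over a prime field. The relations that survive on this curve have finitely many shapes, and a Behrend sphere over a number field avoids them all.

**Step 1: Finitely many shapes.** Let $a\in(\mathbb Z\setminus\{0\})^t$ satisfy (2). A *shape* for $a$ over a field is a tuple of distinct elements $\lambda_1=0,\lambda_2=1,\lambda_3,\dots,\lambda_t$ with
$$\sum_ja_j\lambda_j^k=0\qquad(0\le k\le t-2).\tag{3}$$
These equations say that $\sum_ja_jf(\lambda_j)=0$ for every polynomial $f$ of degree at most $t-2$. They are therefore preserved by affine substitutions.

Over $\mathbb C$, the Jacobian of the equations with $k\ge1$ in the variables $\lambda_3,\dots,\lambda_t$ is $(ka_j\lambda_j^{k-1})$. At a shape, this is a nonsingular scaled Vandermonde matrix, as observed in [16]. So shapes are isolated points of a variety defined over $\mathbb Q$. There are finitely many, and their coordinates are algebraic.

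Let $\mathbb K\subset\mathbb C$ be a Galois number field containing these coordinates for all $a$. Let $\nu$ be its degree and $\mathcal O$ its ring of integers. Fix a positive integer $\Delta$ such that $\Delta\lambda_j\in\mathcal O$ for all complex shapes and all $j$.

For all but finitely many prime ideals $\mathfrak p$, every shape over $\mathcal O/\mathfrak p$ is the reduction of a complex shape. To see this, fix $a$ and choose an index $j(\lambda)$ for each complex shape $\lambda$. The polynomial
$$\prod_{i<j}(X_i-X_j)\prod_\lambda\big(X_{j(\lambda)}-\lambda_{j(\lambda)}\big)$$
vanishes on every complex solution of (3) with $X_1=0$ and $X_2=1$. By the Nullstellensatz, a power of it lies in the ideal of these equations over $\mathbb K$. This gives finitely many identities, one for each $a$ and each choice of indices. They all reduce modulo every $\mathfrak p$ outside a finite set. If a shape modulo $\mathfrak p$ differed from every reduced $\lambda$, choosing $j(\lambda)$ to be a coordinate where they differ would contradict one of these identities.

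**Step 2: A dense subset of $\mathcal O$ avoiding every shape.** Fix an integral basis of $\mathcal O$. The *height* of an element is the largest absolute value of its coordinates. Let $U$ be the set of elements with coordinates in $\{0,\dots,J-1\}$, and put $m=\lceil\sqrt{\log n}\rceil+2$.

Since $\mathbb K$ is closed under complex conjugation, for $u\in U^m$ the number $\|u\|^2=\sum_lu_l\bar u_l$ lies in $\mathcal O$. Its height is $O(mJ^2)$. So it is constant on a set $\Sigma\subseteq U^m$ of size at least $(J^{m-2}/Cm)^\nu$, for a constant $C$. Choose
$$J=\big\lceil(Cm\,n^{1/\nu})^{1/(m-2)}\big\rceil=2^{O(\sqrt{\log n})},$$
so that $|\Sigma|\ge n$. Let $W=C'J$ for a large integer constant $C'$, and define
$$B=\Big\{\sum_{l=0}^{m-1}u_lW^l:u\in\Sigma\Big\}.$$
This set has at least $n$ elements. Their heights are below $T=W^m$, and $T^\nu\le n\,2^{O(\sqrt{\log n})}$.

We claim that there are no distinct $b_1,\dots,b_t\in B$ and complex shape $\lambda$ with
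$$\Delta(b_j-b_1)-\Delta\lambda_j(b_2-b_1)=0\qquad\text{for all }j.\tag{4}$$
Suppose otherwise, and let $u^j\in\Sigma$ be the digit vector of $b_j$. Each digit position contributes to (4) an element of height $O(J)<W$, times a power of $W$. Reducing modulo $W$ repeatedly shows that each of these elements is zero. Thus $u^j=u^1+\lambda_jv$ with $v=u^2-u^1\ne0$.

As a function of $\lambda\in\mathbb C$, the quantity $\|u^1+\lambda v\|^2$ has the form $\|v\|^2|\lambda-\omega|^2$ plus a constant. Hence the $\lambda_j$ lie on a circle. An affine substitution turns them into distinct numbers $\zeta_j$ of modulus one that still satisfy (3).

Since $t\ge3$, the system includes $k=1$. Conjugating that equation gives $\sum_ja_j\zeta_j^{-1}=0$. So $\sum_ja_j\zeta_j^k=0$ for the $t$ consecutive exponents $k=-1,\dots,t-2$. The Vandermonde determinant forces $a=0$, a contradiction.

**Step 3: Encoding as integers.** By the prime ideal theorem, for every large $X$ there is a prime ideal whose norm is a rational prime in $[X,2X]$. Choose such a $\mathfrak p$, of norm $p$, with $X=C''T^\nu$ for a large constant $C''$. For large $n$, we have $p>\max(2s,\Delta)$, and $\mathfrak p$ is not one of the exceptions in Step 1.

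A nonzero element of height $O(T)$ has norm of absolute value $O(T^\nu)<p$, so it does not lie in $\mathfrak p$. Hence $B$ injects into $\mathcal O/\mathfrak p=\mathbb F_p$, and (4) has no solution in distinct elements of $B$ even modulo $\mathfrak p$.

Write $r_k(b)\in\{0,\dots,p-1\}$ for the residue of $b^k$, and define
$$z(b)=1+\sum_{k=1}^{t-2}r_k(b)\,(2sp)^{k-1}\qquad(b\in B).$$
These are distinct positive integers, each at most $(2sp)^{t-2}\le n^{t-2}2^{O(\sqrt{\log n})}$.

Suppose $\sum_{j=1}^ra_jz(b_j)=0$ is a relation satisfying (2), with $r\le t$. Since $|\sum_ja_jr_k(b_j)|<2sp$, the relation holds in each digit. Therefore $\sum_ja_jb_j^k=0$ in $\mathbb F_p$ for $0\le k\le t-2$. If $r<t$, the Vandermonde determinant forces every $a_j$ to vanish modulo $p$, which is impossible. If $r=t$, the elements $(b_j-b_1)/(b_2-b_1)$ form a shape over $\mathbb F_p$. By Step 1 it is the reduction of a complex shape. Then (4) holds modulo $\mathfrak p$, which we have ruled out. ∎

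*Proof of Theorem 1.6.* The set $Q$ has some finite degree $s$. Apply Lemma 4.1 with $2n$ in place of $n$, and then Corollary 3.2. ∎

### 4.2 Upper Bounds

We first show that a set independent for $G$ must encode a large progression-free set.

*Proof of Theorem 1.7.* If $Z\subseteq[N]$ is progression-free, then so is $Z\cup(Z+2N)$. Thus
$$N_3(2n)\le3N_3(n).\tag{5}$$
The defining polynomials of $G$ are $y_1$, $y_1\pm cy_2$ and $y_1y_3\pm cy_2^2$, so every progression-free set separates $G$. Corollary 3.2 and (5) give the second inequality of the theorem.

For the first, let $S$ be independent under $h$, with spread at most an integer $L$. The function $z(x)=\lfloor2\log|h(x)|\rfloor$ takes values among $2L+1$ consecutive integers. Since $G\supseteq\Pi_1$, Lemma 3.3 shows that it takes each value at most $2d+3$ times. Keep one point for each value, and let $Z$ be the set of values.

Fix a kept point $x$. Let $\{a_j,b_j\}$, $j\in[m]$, be the pairs of other kept points with $z(a_j)+z(b_j)=2z(x)$. These pairs are disjoint, and each satisfies
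$$\tfrac12<\frac{|h(a_j)h(b_j)|}{h(x)^2}<2.\tag{6}$$
Put $h_0=h$, let $h_i$ be a witness for $a_i$, and define
$$v_i(j)=\operatorname{sgn}\big(h(a_j)h(b_j)\big)\,\frac{h_i(a_j)h_i(b_j)}{h_i(x)^2}.$$
The queries of $G$ certify (6), so $v_i(j)\in[1/2,2]$ for $j\ne i$, while $v_i(i)\le0$. Each $v_i$ is a scalar multiple of a fixed linear image of the quadratic monomials in the coefficients of $h_i$. Lemma 2.2 therefore gives $m\le K$, where $K=9^{\binom{d+2}2}$.

So $Z$ contains at most $K|Z|$ progressions. Keep each element independently with probability $\theta=(2K)^{-1/2}$, and delete one element from every surviving progression. In expectation at least $(\theta-K\theta^3)|Z|=\theta|Z|/2$ elements remain. Hence $[2L+1]$ contains a progression-free set of size at least $|S|/C_d$, for a constant $C_d$.

Now let $L$ be the largest integer with $2L+1<N_3(\lceil n/2C_d\rceil)$. Then every independent set of spread at most $L$ has fewer than $n/2$ points. By (5), $L=\Omega_d(N_3(n))$. Lemma 2.1 gives $g_{D,G}(n)\le2^{-\Omega(nL)}$. ∎

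For Theorem 1.8 we color the possible ratios at random. The idea of passing to points with distinct differences before taking a union bound comes from the study of random Cayley graphs [1].

**Lemma 4.2.** There is a coloring $\chi:\mathbb Z\to\{0,1\}$ with the following property for every large integer $L$ and $m=\lceil9\log L\rceil$. Let $a_j,b_j,a'_j,b'_j\in[-L,L]$ for $j\in[m]$, and put
$$u_{jk}=\lfloor a_j-b_k\rfloor,\qquad u'_{jk}=\lfloor a'_j-b'_k\rfloor .$$
If the $u_{jk}$ are distinct and $u'_{jk}>u_{jk}$ for all $j,k$, then $\chi(u_{jk})\ne\chi(u'_{jk})$ for some $j,k$.

*Proof.* Choose the colors independently and uniformly. The array $u$ is determined by the integer parts of $2m$ numbers and the weak order of their fractional parts. So there are at most $(2m(2L+1))^{4m}\le L^{8m}$ pairs $(u,u')$.

Fix a pair satisfying the hypotheses, and reveal the colors of the relevant integers in decreasing order. Each equation $\chi(u_{jk})=\chi(u'_{jk})$ is decided by a fresh bit, so they all hold with probability $2^{-m^2}\le L^{-9m}$. The total failure probability is at most $\sum_{L\ge L_0}L^{-m}$, which is less than one for large $L_0$. ∎

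*Proof of Theorem 1.8.* Let $Q$ consist of $\Pi_1$ and the query $\chi(\lfloor\log|y_1/y_2|\rfloor)$, with answer $0$ when $y_1y_2=0$. These queries are relative. We may therefore assume that $D$ itself satisfies the regularity inequalities, and rescale every hypothesis so that its coefficient vector in $\mathbb R^{d+1}$ has length one. Let $L$ be a large integer.

**Step 1: All hypotheses have bounded range.** Put $R=2^{L/4d}$. Except with probability $O(n^{d+1}/R)$, every sample point has norm at most $R$ and is at distance at least $1/R$ from the affine span of any $d$ others. Assume this event holds.

For any $d+1$ sample points, the matrix with rows $(x,1)$ has determinant at least $R^{-d}$ in absolute value, and operator norm at most $(d+1)R$. Its least singular value is thus at least $R^{-2d}(d+1)^{-d}$. It follows that every hypothesis $h'$ satisfies $\log|h'(x)|\in[-L,L]$ at all but at most $d$ sample points.

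**Step 2: Each witness is nearly a multiple of the target.** Suppose $S$ is independent under $h$, and write $z(y)=\log|h(y)|$. By Step 1 and Lemma 3.3, there is a set $S'\subseteq S$ of size $\Omega_d(n)$ whose $z$-values lie in $[-L,L]$ and are pairwise at least $1$ apart.

For $x\in S'$ with witness $h_x$, and for $y\in S'\setminus\{x\}$, put $\phi_x(y)=\log|h_x(y)|-z(y)$. Form a set $E_x$ of exceptions. It contains the at most $d$ points where $\log|h_x|\notin[-L,L]$. Among the other points, it contains the $2m^3$ *top* points, where $\phi_x$ is largest, and the $m$ *bottom* points, where it is smallest. If there are too few points for this, it contains them all.

We claim that $\phi_x$ varies by less than $1$ outside $E_x$. Otherwise its value at every top point exceeds its value at every bottom point by at least $1$. Let $b_1,\dots,b_m$ be the $z$-values of the bottom points. Choose $z$-values $a_1,\dots,a_m$ of top points greedily, so that the numbers $a_j-b_k$ are pairwise at least $1$ apart. This is possible because each choice must avoid fewer than $m^3$ open intervals of length $2$, each containing at most two candidates.

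Let $a'_j,b'_k$ be the values of $\log|h_x|$ at the same points. Then $a'_j-b'_k\ge a_j-b_k+1$ for all $j,k$. By Lemma 4.2, $h$ and $h_x$ disagree on a query that does not involve $x$. This contradiction proves the claim.

**Step 3: Few such witnesses exist.** The digraph with arcs from $x$ to the points of $E_x$ has out-degree $O_d(m^3)$. By Turán's theorem, some $S''\subseteq S'$ of size $\Omega_d(n/m^3)$ spans no arc.

For $x\in S''$, a positive multiple of the vector $(h_x(y)/h(y))_{y\in S''}$ is nonpositive at $x$ and has all other entries in $[1,2]$. These vectors and the all-ones vector lie in a space of dimension at most $d+1$. Lemma 2.2 gives $|S''|\le9^{d+1}$, so $n=O_d(\log^3L)$.

Take $L=\lfloor2^{cn^{1/3}}\rfloor$ with $c=c(d)>0$ small enough to violate this bound. Then $S$ can be independent only if the event in Step 1 fails. This has probability $O(n^{d+1}2^{-L/4d})=2^{-2^{\Omega(n^{1/3})}}$. ∎

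## 5 Further Directions

### 5.1 Five or More Points

For $t\ge5$ we have ruled out the exponent $n^t$, but have not determined the best exponent. It lies between $n^{\lfloor t/2\rfloor+1}$ and $n^{t-1+o(1)}$. By Corollary 3.2, the lower value is correct up to $n^{o(1)}$ if, for every $s$, there are $(t,s)$-free sets of size $n$ in $[n^{\lfloor t/2\rfloor+o(1)}]$. The existence of such sets is closely related to Ruzsa's genus problem [14].

### 5.2 The Logarithm and the Dimension

For $s\ge2$, the exponents in Theorems 1.3 and 1.4 differ by a factor $\log n$. This factor comes from the polynomial size of the distortions $w_{ij}$ in Proposition 3.1, and we do not know whether it is necessary. Our lower bounds also use only three coordinates. They leave open whether the factor $d^{(s+1)/2}$ in the sample complexity can be made linear in $d$.
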